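# Solving Linear Self-Attention at Every Context Length in Multitask Sparse Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wang and Zhu (2025) proposed multitask sparse feature regression as a model for the scaling laws of attention, and solved its gradient flow approximately for long contexts. We solve the same flow exactly, for every context length $\psi$ and every initialization, by one integral and its inverse. This implicit form is needed: for almost every initialization, the prediction cannot be built from algebraic operations and solutions of linear or Riccati differential equations. We prove that the long-context expansion converges uniformly in time for generic weights of size $\psi^{-1/2}$, while its leading term fails at every fixed $\psi$ as a balanced initialization shrinks. For softmax attention with merged key and query, fair random signs and population loss, we solve the long-context limit and bound its mean squared error by $O(1/\psi)$ at all times, for generic fixed initial weights. Finally, we derive scaling laws for linear attention. For tasks that differ only in frequency, we obtain a joint law in time, data and model size with its leading constant. For power-law context lengths and strengths, with balanced initialization and unlimited data, the time law is a broken power law.

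## 1 Introduction

The test loss of a transformer often falls as a power of training time, data size and model size (Kaplan et al., 2020; Hoffmann et al., 2022). A law in time concerns the whole training trajectory, so its theory benefits from models whose trajectories can be computed.

Lyu et al. (2025) supplied such a model for linear self-attention, the multitask sparse feature regression (MSFR) problem. Their Theorem 3.1 assumes a context length $\psi\gg1$, drops a term of relative size $1/\psi$, and solves the remaining Riccati equations. They compute a first correction for special initializations, prove no error bound, and regard an exact closed form as intractable. Softmax attention is treated numerically.

Other solutions of attention dynamics have different restrictions. Zhang et al. (2025) solve in-context linear regression with merged key and query for white inputs and vanishing initialization. Bai and Huang (2026) allow finite contexts but freeze the value matrix, which makes the flow linear. Bordelon et al. (2025) work in a proportional high-dimensional limit. This leaves three questions about MSFR. *What is the trajectory at finite context length? When is a Riccati formula possible, and when is it accurate? What changes with softmax?*

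**Our Contributions.**

1. We solve the linear self-attention dynamics of Lyu et al. exactly, with no condition on context length or initialization (Theorem 3.1). The solution allows any positive semidefinite prompt matrix $\boldsymbol H$.
2. We prove their expansion to all orders, uniformly in time, for generic weights of size $\psi^{-1/2}$. We also show that its leading term is not accurate uniformly in the initial scale (Theorem 3.2).
3. We prove that their sufficient condition for a closed form, $\boldsymbol H^2\propto\boldsymbol H$, is also necessary, up to a null set of initializations (Theorem 3.3). MSFR violates it at every finite $\psi$.
4. For softmax attention with merged key and query, we solve the long-context limit. With fair random signs, population loss and generic fixed initial weights, its mean squared error is $O(1/\psi)$ at all times (Theorem 3.4).
5. We prove a sharp joint scaling law for tasks that differ only in frequency (Theorem 4.1). For power-law strengths and context lengths, with balanced initialization and unlimited data, we show that their time exponent describes a finite window, and we find the exponents beyond it (Theorem 4.3).

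The change of time behind Theorem 3.1 is a known device. Appendix A credits it and the other ideas we borrow.

## 2 Setup of Framework

**Notations.** We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

### 2.1 Multitask Sparse Feature Regression

Task $s$ is drawn with probability $p_s=Zs^{-\alpha}$, where $\alpha>1$. It has an integer context length $\psi_s\ge1$ and a strength $\Lambda_s>0$; negative strengths reduce to this case by sign changes of the weights. Its features are $\pm\boldsymbol e_s$, with labels $\pm\Lambda_s$. Put

$$\boldsymbol z_s=(\boldsymbol e_s,\Lambda_s),\qquad \bar{\boldsymbol e}_s=(\boldsymbol e_s,0),\qquad \kappa_s=|\boldsymbol z_s|^2=1+\Lambda_s^2 .$$

A prompt is the matrix $\Phi=[\sigma_1\boldsymbol z_s,\dots,\sigma_{\psi_s}\boldsymbol z_s,\hat\sigma\bar{\boldsymbol e}_s]$, where $\sigma_i,\hat\sigma\in\{\pm1\}$. Its target is $\hat\sigma\Lambda_s$.

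### 2.2 Self-Attention Blocks

As in Lyu et al., the prediction for task $s$ is entry $(s,\psi_s+1)$ of

$$\boldsymbol V\Phi\Phi^T\boldsymbol W_{KQ}\Phi\quad\text{(linear)}\qquad\text{or}\qquad \boldsymbol V\Phi\,\mathrm{softmax}(\Phi^T\boldsymbol W_{KQ}\Phi)\quad\text{(softmax)},$$

with softmax acting on columns. It depends only on row $\boldsymbol v_s$ of $\boldsymbol V$ and column $\boldsymbol w_s$ of $\boldsymbol W_{KQ}$. In each of these vectors, only coordinate $s$ and the label coordinate matter. We call them the *active* coordinates.

## 3 An Exact Solution of Linear Self-Attention

### 3.1 In-Context Learning Dynamics

The linear block outputs $\hat\sigma f_s$, where

$$f_s=\boldsymbol v_s^T\boldsymbol H_s\boldsymbol w_s,\qquad \boldsymbol H_s=\Phi\Phi^T=\psi_s\boldsymbol z_s\boldsymbol z_s^T+\bar{\boldsymbol e}_s\bar{\boldsymbol e}_s^T. \tag{1}$$

Let $q_s$ be the fraction of the $N$ training prompts that belong to task $s$. The empirical loss is $\frac12\sum_sq_s(f_s-\Lambda_s)^2$. Gradient flow separates over tasks, and without the index $s$ it reads

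$$\dot{\boldsymbol v}=q(\Lambda-f)\boldsymbol H\boldsymbol w,\qquad \dot{\boldsymbol w}=q(\Lambda-f)\boldsymbol H\boldsymbol v. \tag{2}$$

This is Eq. (9) of Lyu et al. The matrix (1) has two distinct positive eigenvalues,

$$h_{1,2}=\tfrac12\Big(\psi\kappa+1\pm\sqrt{(\psi\kappa+1)^2-4\psi\Lambda^2}\Big). \tag{3}$$

Their *Riccati approximation* $f^0$ is the solution of (2) with $\boldsymbol H$ replaced by $\psi\boldsymbol z\boldsymbol z^T$.

### 3.2 Solution of In-Context Learning Dynamics

**Procedure sketch.** The only nonlinearity in (2) is the scalar $\Lambda-f$. We use its integral as a clock, solve the resulting linear system, and recover the clock from one separable equation.

Let $\boldsymbol H\ne0$ be any symmetric positive semidefinite matrix, with distinct positive eigenvalues $h_1>\dots>h_m$ and spectral projections $\Pi_j$. Set $\tau(t)=q\int_0^t(\Lambda-f)$. Then (2) gives $\boldsymbol v\pm\boldsymbol w=e^{\pm\tau\boldsymbol H}(\boldsymbol v_0\pm\boldsymbol w_0)$. By polarization, $f=F(\tau)$ with

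$$F(\tau)=\sum_{j=1}^m\big(A_je^{2h_j\tau}-B_je^{-2h_j\tau}\big),\qquad A_j=\tfrac{h_j}4|\Pi_j(\boldsymbol v_0+\boldsymbol w_0)|^2,\quad B_j=\tfrac{h_j}4|\Pi_j(\boldsymbol v_0-\boldsymbol w_0)|^2. \tag{4}$$

Hence $\dot\tau=q(\Lambda-F(\tau))$. If $F(0)=\Lambda$, nothing moves. Otherwise, let $I$ be the longest interval that starts at $0$, extends in the direction of the sign of $\Lambda-F(0)$, and contains no solution of $F=\Lambda$.

**Theorem 3.1** (Exact solution). *Let $q,\Lambda>0$, let $\boldsymbol H$ be as above, and take any initialization with $F(0)\neq\Lambda$. Then*

$$T(\tau)=\int_0^\tau\frac{d\tau'}{\Lambda-F(\tau')}$$

*is a bijection from $I$ to $[0,\infty)$. With $\tau=T^{-1}(qt)$, the solution of (2) for all $t\ge0$ is*

$$\boldsymbol v=\cosh(\tau\boldsymbol H)\boldsymbol v_0+\sinh(\tau\boldsymbol H)\boldsymbol w_0,\qquad \boldsymbol w=\sinh(\tau\boldsymbol H)\boldsymbol v_0+\cosh(\tau\boldsymbol H)\boldsymbol w_0,\qquad f=F(\tau).$$

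*The prediction is monotone in time. If $\boldsymbol H(\boldsymbol v_0+\boldsymbol w_0)\ne0$, then $\tau$ tends to the unique real root $\tau_*$ of $F=\Lambda$, and $f\to\Lambda$ exponentially fast. Otherwise $f\to0$.*

The remaining steps of the proof are in Appendix B.1.

**Remark.** For MSFR, take $m=2$ and the eigenvalues (3). Sums over heads, $f=\sum_k\boldsymbol v_k^T\boldsymbol H\boldsymbol w_k$, are covered by stacking the weights, since this only repeats the eigenvalues.

### 3.3 Accuracy and Limits of Closed Forms

Call a function of time *closed-form* if, on some complex disc around a positive time, it lies at the top of a finite tower of fields of meromorphic functions $\mathbb C=K_0\subset\dots\subset K_n$. Each step may adjoin either

- an element algebraic over the previous field, or
- the entries of a fundamental matrix of a linear system $\dot Y=MY$, with $M$ over the previous field.

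This class contains the elementary functions. It is closed under integration, under substitution into Bessel or hypergeometric functions, and under solving Riccati equations with closed-form coefficients.

**Theorem 3.2** (The long-context expansion). *Let $\boldsymbol H$ be given by (1), and fix $q,\Lambda>0$.*

*(i) Start at $\psi^{-1/2}(\tilde{\boldsymbol v},\tilde{\boldsymbol w})$, where $\boldsymbol z\cdot(\tilde{\boldsymbol v}+\tilde{\boldsymbol w})\neq0$. There are constants $M,\psi_0$ and closed-form functions $f^{(n)}$, depending only on $\Lambda,\tilde{\boldsymbol v},\tilde{\boldsymbol w}$, such that $f^{(0)}(q\psi t)=f^0(t)$ and*

$$\sup_{t\ge0}\Big|f(t)-\sum_{n=0}^k\psi^{-n}f^{(n)}(q\psi t)\Big|\le M\Big(\frac{\psi_0}{\psi}\Big)^{k+1}\qquad(k\ge0,\ \psi\ge2\psi_0).$$

*(ii) Fix any $\psi$ and start at $\boldsymbol v_0=\boldsymbol w_0=\delta\mathbf 1$. Then $\sup_{t\ge0}|f(t)-f^0(t)|\to\Lambda$ as $\delta\downarrow0$.*

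The scale $\psi^{-1/2}$ in (i) keeps $f(0)$ bounded. In (ii), a small error in the growth rate accumulates over a long plateau, and the task is learned before $f^0$ has left zero. Although every term in (i) is closed-form, the sum generally is not.

**Theorem 3.3** (When a closed form exists). *Let $q,\Lambda>0$, and let $\boldsymbol H\neq0$ be symmetric positive semidefinite.*

*(i) If $\boldsymbol H^2=\mu\boldsymbol H$ for some $\mu$, then $f$ is elementary for every initialization.*

*(ii) Otherwise, for Lebesgue-almost every initialization, $f$ is not closed-form. This applies to MSFR at every $\psi\ge1$.*

**Remark.** Part (i) was observed by Lyu et al. (Appendix H.3). Part (ii) shows that no other reduction to Riccati equations can solve MSFR for generic weights. It makes no assertion about particular null sets, such as $\boldsymbol v_0=\boldsymbol w_0$. The proofs are in Appendices B and C.

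### 3.4 Extension to Softmax Self-Attention

Put $u=\boldsymbol z\cdot\boldsymbol v$ and $a=\boldsymbol z\cdot\boldsymbol w$. Let $\epsilon=1/\psi$ and $\bar\sigma=\epsilon\sum_i\sigma_i\hat\sigma$. Since $e^{\pm a}=\cosh a\pm\sinh a$, the softmax block outputs $\hat\sigma g$, where

$$g=\frac{u(\sinh a+\bar\sigma\cosh a)+\epsilon\,(\bar{\boldsymbol e}\cdot\boldsymbol v)\,e^{\bar{\boldsymbol e}\cdot\boldsymbol w}}{\cosh a+\bar\sigma\sinh a+\epsilon\,e^{\bar{\boldsymbol e}\cdot\boldsymbol w}}. \tag{5}$$

The terms with $\epsilon$ come from the query attending to itself. At $\bar\sigma=\epsilon=0$ we get the *limit model* $g_0=u\tanh a$.

In the coordinates $u$ and $S=\sinh a$, the limit model follows the same hyperbolas as linear attention, with a different clock. Define

$$u(\tau)=u_0\cosh\tau+S_0\sinh\tau,\qquad S(\tau)=S_0\cosh\tau+u_0\sinh\tau,$$

$$F_{\rm sm}=\frac{uS}{\sqrt{1+S^2}},\qquad T_{\rm sm}(\tau)=\frac1\kappa\int_0^\tau\frac{\sqrt{1+S(\tau')^2}}{\Lambda-F_{\rm sm}(\tau')}\,d\tau'.$$

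For a task of probability $p$, put $f^\infty(t)=F_{\rm sm}(T_{\rm sm}^{-1}(pt))$. If $F_{\rm sm}(0)=\Lambda$, put $f^\infty\equiv\Lambda$.

**Theorem 3.4** (Softmax). *Fix $\Lambda>0$ and initial weights with $u_0+\sinh a_0\ne0$. Run gradient flow on $\frac p2\mathbb E(g-\Lambda)^2$.*

*(i) The limit model has prediction $f^\infty$, which tends to $\Lambda$ monotonically and exponentially fast. This solution is exact at every even $\psi$ if the query is excluded from the keys and every context has equally many signs of each kind.*

*(ii) For the full model (5) with independent fair signs, and all $\psi\ge1$ and $t\ge0$,*

$$\mathbb E\big(g(t)-f^\infty(t)\big)^2\le\frac C\psi,\qquad \Big|\mathbb E\big(g(t)-\Lambda\big)^2-\big(f^\infty(t)-\Lambda\big)^2\Big|\le\frac C\psi .$$

*The constant depends only on $\Lambda$ and the active coordinates of the initial weights.*

The proof is in Appendix D.

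## 4 Neural Scaling Laws

We take countably many tasks, so $Z^{-1}=\sum_{s\ge1}s^{-\alpha}$. The test loss is $L=\frac12\sum_sp_s(f_s-\Lambda_s)^2$, or $\frac12\sum_sp_s\mathbb E(g_s-\Lambda_s)^2$ for softmax. The resources follow Lyu et al.

- **Model size $D$.** Tasks $s\ge D$ keep their initial prediction.
- **Data size $N$.** The training tasks are sampled independently, and $N=\infty$ means $q_s=p_s$.
- **Compute.** The budget is $\mathcal C=tD$.

Proofs are in Appendix E.

### 4.1 Fixed Context Sequence Length and Task Strength

Let all tasks share $\psi\geq1$, $\Lambda>0$ and the initial active coordinates. Assume $\boldsymbol H(\boldsymbol v_0+\boldsymbol w_0)\neq0$ and $F(0)\ne\Lambda$. Write

$$\ell(x)=\tfrac12\big(\Lambda-F(T^{-1}(x))\big)^2,\qquad \nu=1-\frac1\alpha,\qquad c_\alpha=\frac{Z^{1/\alpha}}\alpha .$$

**Theorem 4.1** (Joint law). *Under these assumptions, let $t,N,D\to\infty$ at arbitrary relative rates, and put $y=ZND^{-\alpha}$. For linear attention,*

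$$\mathbb EL\sim c_\alpha N^{-\nu}\Big[\frac{\ell(0)y^\nu}{\nu}+\sum_{k\ge0}\ell\Big(\frac{kt}N\Big)\frac{\Gamma(k+\nu,y)}{k!}\Big]\asymp t^{-\nu}+N^{-\nu}+D^{1-\alpha},$$

*where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. Table 1 gives the three bottleneck cases.*

Table 1: Leading terms at any fixed context length.

| Bottleneck | Condition | $\mathbb EL\sim$ |
|---|---|---|
| Model size | $D^\alpha\ll\min(t,N)$ | $\frac{Z\ell(0)}{\alpha-1}D^{1-\alpha}$ |
| Data | $N\ll\min(t,D^\alpha)$ | $c_\alpha\Gamma(\nu)\ell(0)N^{-\nu}$ |
| Time | $t\ll\min(N,D^\alpha)$ | $c_\alpha t^{-\nu}\int_0^\infty x^{\nu-1}\ell(x)\,dx$ |

**Short contexts change only the constants.** The exponents found by Lyu et al. for $\psi\gg1$ hold even at $\psi=1$. So does their compute law $\mathcal C^{-(\alpha-1)/(\alpha+1)}$, obtained at $t\asymp D^\alpha$ with $N\ge t$. The time constant needs no inversion, because its integral equals $\frac12\int_0^{\tau_*}(\Lambda-F)T^{\nu-1}d\tau$.

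**Corollary 4.2** (Softmax time law). *Take softmax attention with independent fair signs and $N=D=\infty$. Let the tasks share $\Lambda$ and the initial active coordinates, with $u_0+\sinh a_0\neq0$ and $F_{\rm sm}(0)\ne\Lambda$. For arbitrary context lengths $\psi_s\ge1$,*

$$L(t)=(c+o(1))\,t^{-\nu}+O\Big(\sum_sp_s/\psi_s\Big)\qquad(t\to\infty),$$

*where $c>0$, the $o(1)$ term and the implied constant do not depend on the $\psi_s$.*

### 4.2 Varied Context Sequence Length and Task Strength

For real $s\geq1$, put $\psi(s)=\max(1,\Psi s^{-\beta})$ and $\Lambda(s)=\Lambda_1s^{-\gamma}$, where $\Psi,\Lambda_1>0$ and $\beta,\gamma\ge0$. Take $\psi_s=\lceil\psi(s)\rceil$ and $\Lambda_s=\Lambda(s)$.

We use a balanced initialization with prediction $\rho\Lambda_s$, for a fixed $\rho\in(0,1)$. For linear attention, this means that $\boldsymbol v_s=\boldsymbol w_s$ has two equal active coordinates. For the softmax limit model, it means $u_0=\sinh a_0$. Define

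$$r(s)=\begin{cases}s^{-\alpha}\,\psi(s)\,\Lambda(s)\max(1,\Lambda(s))^2&\text{(linear)},\\ s^{-\alpha}\,\Lambda(s)\max(1,\Lambda(s))&\text{(softmax limit model)}.\end{cases}$$

**Theorem 4.3** (Broken power law). *In this setting, let $N=\infty$, $D\ge1$ and $t\ge1/r(1)$. Define $s_t$ by $r(s_t)\,t=1$. Then*

$$L\asymp\Lambda_1^2\,\min(s_t,D)^{1-\alpha-2\gamma},$$

*with constants depending only on $\alpha,\gamma,\rho$.*

On a range where $r(s)\propto s^{-\chi}$, the time exponent is therefore $(\alpha+2\gamma-1)/\chi$. Compute is best spent at $D\asymp s_t$, which gives the exponent $(\alpha+2\gamma-1)/(\chi+1)$.

Table 2: The value of $\chi$, according to the task $s_t$ being learned.

| Model | $\Lambda(s_t)>1$ | $\Lambda(s_t)<1$ |
|---|---|---|
| Linear, $\psi(s_t)>1$ | $\alpha+\beta+3\gamma$ | $\alpha+\beta+\gamma$ |
| Linear, $\psi(s_t)=1$ | $\alpha+3\gamma$ | $\alpha+\gamma$ |
| Softmax limit model | $\alpha+2\gamma$ | $\alpha+\gamma$ |

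**The earlier time exponent is transient.** Lyu et al. obtain the upper-left entry, assuming $\psi_s\gg1$ and $\Lambda_s^2\gg1$. When $\beta,\gamma>0$, only finitely many tasks meet these conditions. As $t\to\infty$ with $D=\infty$, the exponent becomes $(\alpha+2\gamma-1)/(\alpha+\gamma)$, which does not involve $\beta$.

**The attention mechanism can change the exponent.** For large strengths and $\gamma>0$, the softmax limit model and linear attention have different time exponents, even when $\beta=0$. The softmax experiments of Lyu et al. use separate key and query matrices, which our results do not cover.

## 5 Conclusion

Linear self-attention on MSFR is solvable by one integral and its inverse at every context length, and for almost every initialization it has no closed form. The same method solves the long-context limit of softmax attention. Both solutions rely on sparse features, the task-indexed readout and a merged key-query matrix. We have not solved the full softmax model exactly at finite context length. Its scaling law below the error term of Corollary 4.2 remains open.

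# Appendix

## A Additional Related Works

**Learning dynamics.** The variables $\boldsymbol v\pm\boldsymbol w$ are those of Lyu et al. Writing weights as exponentials of an integrated residual is standard for diagonal linear networks (Woodworth et al., 2020). Xu and Ziyin (2025) reduce two-layer networks on one-dimensional data to a scalar equation. Their explicit linear solution corresponds to $m=1$ here. Further solvable linear networks appear in Saxe et al. (2014) and Kunin et al. (2024). Ziyin et al. (2026) study flows of quadratic forms in the weights, a class that includes (2), and solve special cases.

**Closed forms.** Lemma C.1 is modeled on the residue criterion of Rosenlicht (1974) for rational vector fields. Noordman et al. (2019) study towers of linear differential extensions for algebraic first-order equations. Our vector field is an exponential sum with possibly incommensurable frequencies, so we give a direct proof.

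**Softmax.** Boursier and Boyer (2025) compare training at finite and infinite prompt length, as we do in Appendix D. Gabet et al. (2026) prove convergence results on Gaussian mixtures, and Varre et al. (2026) analyze a value-softmax model.

**Scaling laws.** The mechanism of the data law is due to Hutter (2021). Nam et al. (2024) derive scaling laws from logistic learning curves. Zou et al. (2026) observe that the shape of a self-similar learning curve affects only the prefactor.

## B Solution of Linear Self-Attention

### B.1 Proof of Theorem 3.1

The function $F$ is nondecreasing, and $T$ increases strictly as we move along $I$ away from $0$. If $I$ ends at a root of $F=\Lambda$, the integral diverges there because $F$ is locally Lipschitz. If $I$ is a half-line, then $|\Lambda-F|\le|\Lambda-F(0)|$ on it, and the integral again diverges. So $T$ is a bijection.

The function $\tau=T^{-1}(qt)$ satisfies $\dot\tau=q(\Lambda-F(\tau))$. The stated weights therefore solve (2), and the solution is unique. Both $\tau$ and $f$ are monotone.

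If $\boldsymbol H(\boldsymbol v_0+\boldsymbol w_0)\ne0$, then some $A_j>0$. In this case $F'>0$, $F(+\infty)=+\infty$ and $F(-\infty)\le0$. Hence $\tau_*$ exists and is the endpoint of $I$. Moreover,

$$\frac d{dt}(\Lambda-f)=-qF'(\tau)(\Lambda-f), \tag{6}$$

and $F'$ has a positive minimum between $0$ and $\tau_*$. If instead all $A_j$ vanish, then $F\le0$, so $\tau\to\infty$ and $f\to0$. ∎

### B.2 Proof of Theorem 3.2

**(i)** For complex $\epsilon$, put $\boldsymbol H_\epsilon=\boldsymbol z\boldsymbol z^T+\epsilon\bar{\boldsymbol e}\bar{\boldsymbol e}^T$. With $\boldsymbol b_\pm=\tilde{\boldsymbol v}\pm\tilde{\boldsymbol w}$, define the entire function

$$F_\epsilon(\tau)=\tfrac14\big(\boldsymbol b_+^T\boldsymbol H_\epsilon e^{2\tau\boldsymbol H_\epsilon}\boldsymbol b_+-\boldsymbol b_-^T\boldsymbol H_\epsilon e^{-2\tau\boldsymbol H_\epsilon}\boldsymbol b_-\big).$$

Let $\tau(x,\epsilon)$ solve $\partial_x\tau=\Lambda-F_\epsilon(\tau)$ with $\tau(0,\epsilon)=0$. By Theorem 3.1, $F_\epsilon(\tau(q\psi t,\epsilon))$ equals $f(t)$ at $\epsilon=1/\psi$ and equals $f^0(t)$ at $\epsilon=0$.

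Since $\boldsymbol z\cdot\boldsymbol b_+\ne0$, the solution $\tau(x,0)$ tends to a root $\tau_*$ with $F_0'(\tau_*)>0$. On a sufficiently small circle around $\tau_*$,

$$\mathrm{Re}\big[\overline{(\tau-\tau_*)}\,(\Lambda-F_\epsilon(\tau))\big]<0 \tag{7}$$

holds for $\epsilon=0$, and hence for all small complex $\epsilon$.

Choose $x_1$ with $\tau(x_1,0)$ inside this circle. By holomorphic dependence on parameters, there is $\epsilon_0>0$ such that, for $|\epsilon|\le\epsilon_0$, the solution is uniformly bounded on $[0,x_1]$ and lies inside the circle at $x_1$. Shrinking $\epsilon_0$ if needed, (7) keeps it there forever.

Thus $F_\epsilon(\tau(x,\epsilon))$ is holomorphic in $|\epsilon|<\epsilon_0$ and bounded by some $M'$ independent of $x\geq0$. Its Taylor coefficients satisfy $|f^{(n)}(x)|\le M'\epsilon_0^{-n}$ by Cauchy's estimate. Summing the tail gives the bound, with $\psi_0=1/\epsilon_0$ and $M=2M'$.

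It remains to check that the coefficients are closed-form. Write $\tau=\sum_n\epsilon^n\tau^{(n)}$. The function $e^{2\kappa\tau^{(0)}}$ is elementary, by the first paragraph of Appendix C. The matrix $\boldsymbol H_0$ has eigenvalues $0$ and $\kappa$, so Duhamel's formula makes every partial derivative of $F_\epsilon$ at $\epsilon=0$ a polynomial in $\tau$ and $e^{\pm2\kappa\tau}$. Each $\tau^{(n)}$ with $n\ge1$ therefore solves a linear equation whose coefficients are polynomials in $e^{\pm2\kappa\tau^{(0)}}$ and the earlier terms. Induction shows that all $\tau^{(n)}$ and $f^{(n)}$ are closed-form.

**(ii)** Here $B_j=0$. Also $A_1=c\delta^2$ with $c>0$, because the active block of $\boldsymbol H$ has positive entries and hence a positive top eigenvector.

Fix $\eta\in(0,1)$. For small $\delta$, let $\tau_\delta>0$ solve $F=(1-\eta)\Lambda$. From $A_1e^{2h_1\tau_\delta}\le\Lambda$ we get $\tau_\delta\le h_1^{-1}\log(1/\delta)+O(1)$. Since $F'\ge2h_2F$,

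$$T(\tau_\delta)-\frac{\tau_\delta}\Lambda=\int_0^{\tau_\delta}\frac{F}{\Lambda(\Lambda-F)}\le\frac1{2h_2\eta\Lambda}.$$

At $t_\delta=T(\tau_\delta)/q$ we have $f=(1-\eta)\Lambda$. The approximation satisfies $\dot f^0=2q\psi\kappa f^0(\Lambda-f^0)$, so

$$f^0(t_\delta)\le f^0(0)\,e^{2q\psi\kappa\Lambda t_\delta}=O\big(\delta^{2-2\psi\kappa/h_1}\big).$$

This tends to zero, because $h_1\ge\boldsymbol z^T\boldsymbol H\boldsymbol z/\kappa=\psi\kappa+1/\kappa$. Both predictions stay in $[0,\Lambda]$, and $\eta$ was arbitrary. ∎

## C Proof of Theorem 3.3

Rescale time so that $q=1$. If $\boldsymbol H^2=\mu\boldsymbol H$, then $m=1$. The function $X=e^{2\mu\tau}$ solves $\dot X=2\mu(\Lambda X-A_1X^2+B_1)$, a Riccati equation with constant coefficients. Thus $f=A_1X-B_1/X$ is elementary, which proves (i).

Now let $m\ge2$ and $A_j,B_j>0$ for all $j$. Put $R(z)=\Lambda-F(z)$ for $z\in\mathbb C$. Let $\omega_1,\dots,\omega_k$ be a $\mathbb Z$-basis of the group generated by the numbers $2h_j$. The functions $X_i=e^{\omega_iz}$ are algebraically independent, since distinct monomials are distinct exponentials. Moreover, $R$ is a Laurent polynomial in them.

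Let $\mathcal M$ be the field of meromorphic functions of $t$ on a disc. Treat $X=(X_1,\dots,X_k)$ as indeterminates over $\mathcal M$, and equip $\mathcal M(X)$ with the derivation

$$\mathcal D=\partial_t+R\sum_i\omega_iX_i\partial_{X_i}.$$

We show that a closed form yields a nonconstant solution of $\mathcal DG=0$, that such a solution forces rational relations, and that these relations almost never hold.

**Lemma C.1.** *If $\mathcal DG=0$ for some $G\in\mathcal M(X)\setminus\mathbb C$, then $R'(\zeta)/R'(\zeta')\in\mathbb Q$ for all simple zeros $\zeta,\zeta'$ of $R$.*

*Proof.* Write $G=P/Q$ with coprime $P,Q\in\mathcal M[X]$, and normalize one coefficient of $Q$ to be $1$. Some coefficient $\phi(t)$ of $P$ or $Q$ is nonconstant. Otherwise $G\in\mathbb C(X)$ and $R\,\partial_zG=0$, which would give $G\in\mathbb C$.

Let $\zeta$ be a simple zero and put $\lambda=R'(\zeta)$. The local coordinate

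$$y(z)=(z-\zeta)\exp\int_\zeta^z\Big(\frac\lambda{R(z')}-\frac1{z'-\zeta}\Big)dz'$$

satisfies $Ry'=\lambda y$. Expanding the $X_i$ in powers of $y$ gives a homomorphism $\mathcal M[X]\to\mathcal M[[y]]$. It is injective, because complex power series that are linearly independent over $\mathbb C$ remain so over $\mathcal M$.

We obtain an embedding $\mathcal M(X)\to\mathcal M((y))$ under which $\mathcal D$ becomes $\partial_t+\lambda y\partial_y$. The equation $\mathcal DG=0$ now gives

$$G=\sum_nc_ne^{-n\lambda t}y^n,\qquad c_n\in\mathbb C.$$

Consider the equation $\tilde QG=\tilde P$ for polynomials with $\deg\tilde P\le\deg P$ and $\deg\tilde Q\le\deg Q$, where $\tilde Q$ is normalized as $Q$ is. Comparing powers of $y$ turns it into a linear system in finitely many unknowns, with coefficients in the field $\mathbb C(e^{\lambda t})$. Its only solution over $\mathcal M$ is $(P,Q)$, since $\tilde QP=\tilde PQ$ forces $Q$ to divide $\tilde Q$. A unique solution of a linear system lies in the field of its coefficients. Hence $\phi\in\mathbb C(e^{\lambda t})$.

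Likewise $\phi\in\mathbb C(e^{\lambda't})$ for $\lambda'=R'(\zeta')$. Both exponentials are then algebraic over $\mathbb C(\phi)$, so they are algebraically dependent. This forces $\lambda/\lambda'\in\mathbb Q$. ∎

**Lemma C.2.** *Suppose $F(0)\neq\Lambda$ and, for every disc, the only solutions of $\mathcal DG=0$ in $\mathcal M(X)$ are complex constants. Then $f$ is not closed-form.*

*Proof.* We use the uniqueness of Picard–Vessiot fields (van der Put and Singer, 2003, Propositions 1.20 and 1.22). Let $E$ be a differential field with constants $\mathbb C$. Suppose two differential extensions of $E$ both have constants $\mathbb C$, and each is generated by the entries of a fundamental matrix of the same linear system over $E$. Then they are isomorphic over $E$.

Suppose $f$ is closed-form. The functions $\xi_i=e^{\omega_i\tau(t)}$ solve $\dot\xi_i=\omega_i(\Lambda-f)\xi_i$. After shrinking the disc, they therefore lie at the top of a tower $K_0\subset\dots\subset K_n$. They are algebraically independent over $K_0=\mathbb C$, because $\tau$ is nonconstant. We show that independence over one field $K$ of the tower implies independence over the next field $K'$, which gives a contradiction at the top.

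An algebraic step preserves independence. Consider a step $K'=K(Y)$ that adjoins a fundamental matrix. Since $\dot\xi_i=\omega_iR(\xi)\xi_i$, the substitution $X\mapsto\xi$ identifies the differential fields $(K(X),\mathcal D)$ and $(K(\xi),\partial_t)$.

Over this common base, both $K'(X)\subset\mathcal M(X)$ and $K'(\xi)\subset\mathcal M$ are generated by $Y$. Both have constants $\mathbb C$, the first by hypothesis. They are therefore isomorphic, and

$$\mathrm{trdeg}_KK'(\xi)=\mathrm{trdeg}_KK'(X)=\mathrm{trdeg}_KK'+k.$$

So the $\xi_i$ are independent over $K'$. ∎

**Lemma C.3.** *For almost every $(A,B)\in(0,\infty)^{2m}$, the function $R$ has simple zeros $\zeta,\zeta_0$ with $R'(\zeta)/R'(\zeta_0)\notin\mathbb Q$.*

*Proof.* Write $F=\sum_{x\in\mathcal X}c_xe^{xz}$, where $\mathcal X=\{\pm2h_j\}$.

**Step I: the zeros are simple.** The function $F$ has countably many critical values, and $\Lambda\ne0$. So each ray of coefficient vectors contains only countably many points for which $R$ has a multiple zero. The set of such points is a projection of a closed set, hence measurable, and it is null by Fubini's theorem. Fix $c$ outside it.

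**Step II: there are at least four classes of zeros.** Call two zeros equivalent if $e^{x\zeta}=e^{x\zeta'}$ for all $x\in\mathcal X$.

If $k=1$, then $R$ is a Laurent polynomial in $X_1$ with extreme degrees $\pm n$. We have $n\ge2$ because $m\ge2$. Its $2n$ simple roots give $2n$ classes.

If $k\ge2$, equivalent zeros are equal. There are infinitely many zeros, since otherwise Hadamard's theorem would make $R$ a polynomial times a single exponential.

**Step III: some ratio varies with $c$.** Each simple zero moves analytically with $c$, and $\partial\zeta/\partial c_x=-e^{x\zeta}/F'(\zeta)$. Consequently,

$$\frac{\partial}{\partial c_x}\log F'(\zeta)=e^{x\zeta}(xa-b),\qquad a=\frac1{F'(\zeta)},\quad b=\frac{F''(\zeta)}{F'(\zeta)^2}.$$

Fix a zero $\zeta_0$, with values $a_0,b_0$. Suppose a zero $\zeta$ has the same gradient:

$$e^{x\zeta}(xa-b)=e^{x\zeta_0}(xa_0-b_0)\qquad(x\in\mathcal X). \tag{8}$$

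Multiplying the equations for $x$ and $-x$ gives $b^2-x^2a^2=b_0^2-x^2a_0^2$. There are at least two values of $x^2$, so $a=\pm a_0$ and $b=\pm b_0$.

Since $a\ne0$, at least one of $xa-b$ and $-xa-b$ is nonzero for each $x$. Thus the pair $(a,b)$ determines the class of $\zeta$ through (8). The pair $(-a_0,-b_0)$ would give $e^{x\zeta}=-e^{x\zeta_0}$ for all $x$, and hence $F(\zeta)=-\Lambda$, which is false.

At most three classes therefore satisfy (8). By Step II, some zero $\zeta$ does not. The ratio $F'(\zeta)/F'(\zeta_0)$ is then a nonconstant analytic function on a ball around $c$, so it is rational only on a null subset of that ball. Countably many such balls cover the full-measure set from Step I. ∎

Under a standard Gaussian initialization, the $A_j$ and $B_j$ are independent scaled chi-squared variables. So a null set of coefficients corresponds to a null set of initializations. The event $F(0)=\Lambda$ is also null. Lemmas C.3, C.1 and C.2, applied in this order, prove (ii). For MSFR, (3) gives $m=2$. ∎

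## D Proof of Theorem 3.4

Use the time $x=pt$.

**(i)** For $g_0=u\tanh a$, gradient flow gives

$$\dot u=\kappa(\Lambda-g_0)\tanh a,\qquad \dot a=\kappa(\Lambda-g_0)\,u\,\mathrm{sech}^2a. \tag{9}$$

Introduce the clock $\dot\tau=\kappa(\Lambda-g_0)/\cosh a$ and put $S=\sinh a$. Then (9) becomes $du/d\tau=S$ and $dS/d\tau=u$. This yields the formulas of Section 3.4.

The quantity $u+S=(u_0+S_0)e^\tau$ never vanishes, so

$$F_{\rm sm}'=\frac{S^2}{(1+S^2)^{1/2}}+\frac{u^2}{(1+S^2)^{3/2}}>0.$$

Also $F_{\rm sm}(+\infty)=+\infty$ and $F_{\rm sm}(-\infty)\le0$. Thus $F_{\rm sm}=\Lambda$ has a unique root, and it is simple. As in Appendix B.1, the clock converges monotonically to this root, and

$$|g_0-\Lambda|\le Ce^{-cx}. \tag{10}$$

The weights move only along $\boldsymbol z$, so their trajectory $\theta^\infty(x)$ is bounded. If the query is excluded from the keys and the signs are balanced, then (5) equals $g_0$ identically.

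**(ii)** Let $\theta$ denote the four active coordinates. Put $\ell_\epsilon=\frac12\mathbb E(g-\Lambda)^2$ and $\ell_0=\frac12(g_0-\Lambda)^2$. The gradient flow $\theta(x)$ of $\ell_\epsilon$ exists for all time, since $\int|\dot\theta|^2\le\ell_\epsilon(\theta(0))$.

The denominator in (5) is at least $e^{-|a|}$. Hence $g$ is smooth in $(\theta,\bar\sigma,\epsilon)$ for $|\bar\sigma|\le1$ and $0\le\epsilon\le1$. We have $\mathbb E\bar\sigma=0$ and $\mathbb E\bar\sigma^2=\epsilon$. Taylor's theorem in $(\bar\sigma,\epsilon)$ gives, within distance $1$ of the limit trajectory,

$$\mathbb E(g-g_0)^2+|\ell_\epsilon-\ell_0|+|\nabla\ell_\epsilon-\nabla\ell_0|\le C\epsilon. \tag{11}$$

Let $\Delta=|\theta-\theta^\infty|$. While $\Delta\le1$, estimate (10) shows that on the segment between the two trajectories,

$$\nabla^2\ell_0=\nabla g_0\nabla g_0^T+(g_0-\Lambda)\nabla^2g_0\succeq-C(e^{-cx}+\Delta)\,\mathrm{Id}.$$

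Together with (11), this gives

$$\tfrac12\frac d{dx}\Delta^2\le C(e^{-cx}+\Delta)\Delta^2+C\epsilon\Delta .$$

Put $x_1=c^{-1}\log(1/\epsilon)$. As long as $x\le x_1$ and $\Delta\le\sqrt\epsilon$, Grönwall's inequality yields

$$\Delta\le C\epsilon x\exp\big(C/c+C\sqrt\epsilon\,x_1\big)\le C'\epsilon x.$$

For small $\epsilon$ we have $C'\epsilon x_1<\sqrt\epsilon$, so this bound holds on all of $[0,x_1]$. On that interval, (10) and (11) give

$$\mathbb E(g-f^\infty)^2\le C(\epsilon+\Delta^2)\le C\epsilon,$$

$$|\ell_\epsilon(\theta)-\ell_0(\theta^\infty)|\le C\epsilon+C(e^{-cx}+\Delta)\Delta\le C\epsilon.$$

At $x_1$, both losses are at most $C\epsilon$. Each is nonincreasing along its own flow, so both remain at most $C\epsilon$. Since

$$\mathbb E(g-f^\infty)^2\le4\ell_\epsilon(\theta)+4\ell_0(\theta^\infty),$$

the two claims hold for $x\ge x_1$ as well. For the finitely many remaining values of $\psi$, the same inequality and monotonicity bound both errors by constants, so it suffices to enlarge $C$. ∎

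## E Neural Scaling Laws

### E.1 Proof of Theorem 4.1 and Corollary 4.2

By Theorem 3.1, $\ell$ is continuous and nonincreasing, with $\ell(0)>0$ and $\ell(x)\le Ce^{-cx}$. Put $n=\min(t,N)$ and

$$\varphi_B(q)=\mathbb E\,\ell\big(t\,\mathrm{Bin}(N,q)/N\big),\qquad \varphi(q)=\mathbb E\,\ell\big(t\,\mathrm{Poi}(Nq)/N\big).$$

Then

$$\mathbb EL=\sum_{s<D}p_s\varphi_B(p_s)+\ell(0)\sum_{s\ge D}p_s.$$

The binomial and Poisson generating functions give

$$\varphi_B(q),\ \varphi(q)\le C\exp\big(-Nq(1-e^{-ct/N})\big)\le Ce^{-c'nq}. \tag{12}$$

**From sums to integrals.** Since $\varphi_B$ is nonincreasing, the total variation of $q\varphi_B(q)$ on $[0,Z]$ is at most $2\int_0^Z\varphi_B=O(1/n)$. Replacing the two sums by integrals over $s$ therefore costs $O(n^{-1}+D^{-\alpha})$. The substitution $q=Zs^{-\alpha}$ turns the measure $Zs^{-\alpha}ds$ into $c_\alpha q^{\nu-1}dq$.

**From binomial to Poisson.** The total variation distance between $\mathrm{Bin}(N,q)$ and $\mathrm{Poi}(Nq)$ is at most $q$ (Barbour and Hall, 1984). Combining this with (12) gives $|\varphi_B-\varphi|\le C\sqrt q\,e^{-c'nq/2}$. Replacing $\varphi_B$ by $\varphi$ thus costs $O(n^{-\nu-1/2})$. Extending the integral beyond $q=Z$ costs an amount exponentially small in $n$. With $q_D=ZD^{-\alpha}$, we obtain

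$$\mathbb EL=c_\alpha\Big[\ell(0)\frac{q_D^\nu}{\nu}+\int_{q_D}^\infty q^{\nu-1}\varphi(q)\,dq\Big]+O\big(n^{-1}+n^{-\nu-1/2}+D^{-\alpha}\big). \tag{13}$$

**Size of the main term.** By (12), the bracket is $O(D^{1-\alpha}+n^{-\nu})$. It is at least $cD^{1-\alpha}$. Since $\varphi\le\ell(0)$, it is also at least $\int_0^\infty q^{\nu-1}\varphi\,dq$.

Now $\varphi(q)\ge\ell(0)e^{-Nq}$, and Markov's inequality gives $\varphi(q)\ge\frac12\ell(2qt)$. So the bracket is at least $c\max(N^{-\nu},t^{-\nu})$. This proves the order of magnitude and shows that the error in (13) is negligible. Expanding the Poisson expectation term by term gives the series in the theorem.

**Bottlenecks.**

- If $D^\alpha\ll n$, the integral in (13) is negligible.
- If $N\ll\min(t,D^\alpha)$, put $q=x/N$. Then $\varphi\to\ell(0)e^{-x}$.
- If $t\ll\min(N,D^\alpha)$, put $q=x/t$. Then $\varphi\to\ell(x)$ by the weak law of large numbers.

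In the last two cases, (12) permits dominated convergence. This proves Table 1. ∎

For Corollary 4.2, let $\ell_{\rm sm}(x)=\frac12\big(\Lambda-F_{\rm sm}(T_{\rm sm}^{-1}(x))\big)^2$. Theorem 3.4(ii) gives

$$\Big|L(t)-\sum_sp_s\ell_{\rm sm}(p_st)\Big|\le C\sum_s\frac{p_s}{\psi_s}.$$

The function $\ell_{\rm sm}$ has the properties of $\ell$ listed at the start of this subsection. The same comparison of sum and integral shows that

$$\sum_sp_s\ell_{\rm sm}(p_st)\sim c_\alpha t^{-\nu}\int_0^\infty x^{\nu-1}\ell_{\rm sm}(x)\,dx.\qquad∎$$

### E.2 Proof of Theorem 4.3

We first show that every trained task satisfies

$$-\frac d{dt}\log(\Lambda_s-f_s)\asymp r(s)\qquad\text{for all }t\geq0. \tag{14}$$

Throughout training, $\rho\Lambda\le f\le\Lambda$.

**Linear attention.** Here $B_j=0$, so $F$ is log-convex and $F'/F$ is nondecreasing. We have $F'/F\le2h_1\le2\,\mathrm{tr}\boldsymbol H\le4\psi\kappa$. On the active coordinates, the Cauchy–Schwarz inequality gives

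$$\frac{F'(0)}{F(0)}=\frac{2\,\boldsymbol v_0^T\boldsymbol H^2\boldsymbol v_0}{\boldsymbol v_0^T\boldsymbol H\boldsymbol v_0}\ge\frac{2\,\boldsymbol v_0^T\boldsymbol H\boldsymbol v_0}{|\boldsymbol v_0|^2}=\psi(1+\Lambda)^2+1\ge\psi\kappa.$$

Hence $\rho\psi\kappa\Lambda\le F'\le4\psi\kappa\Lambda$ along the trajectory, and (6) gives (14).

**Softmax limit model.** The identity $u=\sinh a$ persists. By (9), the left side of (14) equals $p\kappa\tanh^2a\,(1+\mathrm{sech}^2a)$. Since $f=\cosh a-1/\cosh a$, we have $\max(1,f)\le\cosh a\le1+f$. Therefore

$$\tanh^2a=\frac f{\cosh a}\asymp\frac{\Lambda}{1+\Lambda},$$

which gives (14).

**Summation.** By (14), the contribution of a trained task to $L$ lies between

$$c\Lambda_1^2s^{-\alpha-2\gamma}e^{-Cr(s)t}\qquad\text{and}\qquad C\Lambda_1^2s^{-\alpha-2\gamma}e^{-cr(s)t}.$$

Put $s_*=\min(s_t,D)$. Every task $s\ge s_*$ is either untrained or has $r(s)t\le1$. These tasks contribute an amount of order $\Lambda_1^2s_*^{1-\alpha-2\gamma}$.

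The function $s^\alpha r(s)$ is nonincreasing, so $r(s)t\ge(s_t/s)^\alpha$ for $s\le s_t$. Since $x^{\alpha+2\gamma}e^{-cx^\alpha}$ is bounded, each task $s<s_*$ contributes at most $C\Lambda_1^2s_t^{-\alpha-2\gamma}$. Their total is at most

$$C\Lambda_1^2s_t^{1-\alpha-2\gamma}\le C\Lambda_1^2s_*^{1-\alpha-2\gamma}.\qquad∎$$
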